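# Sharp Convexity Thresholds for Nonsmooth Resource Allocation on Weight-Balanced Digraphs: One Resource Versus Several

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much strong convexity the resource allocation algorithm of Nian, Li and Liu needs on a weight-balanced digraph, and whether the answer depends on the number $n$ of resources. For every digraph and every $n$, we determine the high-gain asymptotics of the least modulus that guarantees convergence for all nonsmooth costs and all convex local constraints. Suppose that both consensus gains equal $k$. With two or more resources and a nonsymmetric Laplacian, the critical modulus has exact order $k^{-2}$. With one resource it is $O(k^{-3})$, and the coefficient of $k^{-3}$ is a maximum cut of the cubed pseudoinverse of the Laplacian. For $n\ge4$ and arbitrary gains, the critical modulus vanishes if and only if the graph is undirected. Finally, the constants are evaluated on directed rings.

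## I. Introduction

In distributed resource allocation, $N$ agents divide fixed amounts of $n$ resources so as to minimize the sum of their private costs, while communicating only with neighbors. Economic dispatch is the case $n=1$. Multi-period and multi-commodity problems have $n\ge2$.

Projected primal-dual dynamics solve this problem on undirected graphs [3]. On digraphs, saddle-point dynamics can fail even with zero costs [4], and the algorithms of [5]–[9] assume strong convexity. Nian, Li and Liu [1] proposed an algorithm in which one consensus loop tracks the resource mismatch and a second one averages the prices. It has a price gain $k_1$ and consensus gains $k_2,k_3$. For nonsmooth $\omega$-strongly convex costs and general convex constraints, they proved convergence when

$$k_1>\frac{\|L\|^2}{\hat\lambda_2\omega},\qquad k_2>\frac{k_1^2}{\hat\lambda_2^2},\qquad k_3>0. \tag{1}$$

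Here $L$ is the Laplacian and $\hat\lambda_2$ is the algebraic connectivity. Their companion paper [2] treats a variant under the same condition, and removes the condition on undirected graphs.

These results, like the recent dissipativity analysis of a related flow in [10], give sufficient conditions that do not involve $n$. Indeed, the proofs in [1], [2] set $n=1$ without loss of generality. This is legitimate for their Lyapunov functions, but it does not tell us whether convergence itself depends on $n$.

The closest work on that question concerns discrete-time Lur'e systems. The Zames–Falb test [11] is exact when the dimension may be lifted [12], but is not necessary in the scalar case [13]. A gap between dimensions one and two is also known for the worst-case performance of inexact gradient descent [14]. These works do not give the convergence threshold in a prescribed dimension.

Let $\omega_n$ be the infimum of the moduli $\omega$ for which the algorithm of [1] solves every problem with $n$ resources. The contributions are as follows.

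1. We prove $\omega_n\le k_1^{3/2}/(k_2k_3\hat\lambda_2^2-k_1)$ whenever the denominator is positive, so (1) is not necessary. For $n\ge4$ and any gains, $\omega_n=0$ if and only if $L=L^T$.

2. We find the high-gain limit of $k_2k_3k_1^{-3/2}\omega_n$ for every digraph and every $n$. When both consensus gains are large compared with $\sqrt{k_1}$,
$$\omega_n=(c_n+o(1))\frac{k_1^{3/2}}{k_2k_3},$$
and $c_n>0$ exactly when $n\ge2$ and $L\ne L^T$. On circulant digraphs, $c_n$ is obtained in closed form for every $n\neq3$.

3. For one resource the leading term cancels, and we find the next one:
$$\omega_1=(c_{\rm cut}+o(1))\frac{k_1^2(k_2+k_3)}{(k_2k_3)^2},\qquad c_{\rm cut}=\frac1N\max_{S\subseteq\{1,\dots,N\}}\sum_{i\in S,\ l\notin S}\big[(L^\dagger)^3\big]_{il}.$$

The proofs use Popov's idea of testing the dynamics against the velocity [15], the time-shift inequality behind Zames–Falb multipliers [11], and limit measures in the spirit of [16], [17]. The dependence on $n$ comes from showing that, along a nonconvergent trajectory, subgradients and allocations at different times are nearly orthogonal pointwise, and not merely on average.

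Section II contains the preliminaries and the formulation. Section III states and proves the results. Section IV gives examples, and Section V concludes.

*Notations:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$ are the Euclidean, spectral and $L^2$ norms. The imaginary unit is $\mathrm j$, and $z^H$ is the conjugate transpose. For $z=\mathrm{col}(z_1,\dots,z_N)$, we write $\bar z=\frac1N\sum_iz_i$; a bar never means conjugation. An $N\times N$ matrix $A$ acts on $\mathbb C^{Nn}$ as $A\otimes I_n$. The unitary Fourier transform of $\xi$ is $\hat\xi$, and $\mathrm{Sym}(A)=(A+A^T)/2$. Constants $C$ depend only on $L$ and $n$.

## II. Preliminaries and Formulation

### A. Graph Theory

Let $L$ be the Laplacian of a strongly connected, weight-balanced digraph with $N\ge2$ nodes. Then $L1_N=L^T1_N=0$, and the second smallest eigenvalue $\hat\lambda_2$ of $\mathrm{Sym}(L)$ is positive. The graph is called undirected if $L=L^T$.

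Let the columns of $R$ be an orthonormal basis of $1_N^\perp$, and put

$$P=RR^T,\quad J=R^TLR,\quad L^\dagger=RJ^{-1}R^T,\quad K=(L^\dagger)^2-\mathrm{Sym}\big((L^\dagger)^2\big).$$

Since $\mathrm{Sym}(J)\succeq\hat\lambda_2I$, we have $\|(J+\mathrm j\theta I)^{-1}\|\le1/\hat\lambda_2$ for all real $\theta$.

**Lemma 1.** $K=0$ if and only if $L=L^T$.

*Proof:* If $K=0$, then $J^2=(J^T)^2$, so $X=J-J^T$ solves $JX+XJ^T=0$. As $-J$ is Hurwitz, $X=0$. The converse is clear. $\square$

### B. Convex Analysis and Differential Inclusions

Let $\phi$ be closed, proper and convex, with conjugate $\phi^*$. Then $u^Tx\le\phi(x)+\phi^*(u)$, with equality when $u\in\partial\phi(x)$ [18].

**Lemma 2** (see [19, Ch. III]). For a matrix $A$ and $\chi(0)\in\operatorname{dom}\partial\phi$, the inclusion $\dot\chi\in A\chi-\partial\phi(\chi)$ has a unique solution on $[0,\infty)$, and it is locally Lipschitz. The function $\phi(\chi(t))$ is locally absolutely continuous, with derivative $(A\chi-\dot\chi)^T\dot\chi$.

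### C. Problem Formulation

Given convex $f_i:\mathbb R^n\to\mathbb R$, closed convex sets $\Omega_i$ and vectors $d_i$, the problem is

$$\min\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i,\quad x_i\in\Omega_i. \tag{2}$$

The assumptions of [1] are in force throughout.

**Assumption 1.** The digraph is strongly connected and weight-balanced.

**Assumption 2.** Some feasible point has each $x_i$ in the relative interior of $\Omega_i$.

**Assumption 3.** Each $f_i$ is $\omega$-strongly convex, with $\omega>0$.

There are then a unique optimum $x^*$ and a multiplier $\mu^*$ such that $\mu^*\in\partial f_i(x_i^*)+\mathcal N_{\Omega_i}(x_i^*)$ for all $i$ [18], where $\mathcal N$ is the normal cone. With $\Omega=\prod_i\Omega_i$, the algorithm of [1] is

$$\begin{cases}\dot x\in\Pi_\Omega(x,-\partial f(x)+\mu),& x(0)\in\Omega,\\ \dot\mu=k_1(\eta-x+d)-k_2L\mu,\\ \dot\eta=-k_3L(\eta-x+d),&\bar\eta(0)=0,\end{cases} \tag{3}$$

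where $k_1,k_2,k_3>0$ and $\Pi_\Omega(x,\cdot)$ projects onto the tangent cone. The first line has the same solutions as $\dot x\in-\partial f(x)-\mathcal N_\Omega(x)+\mu$ (see [20] and [1, Lemma 3]).

**Definition 1.** The *critical modulus* $\omega_n=\omega_n(k_1,k_2,k_3)$ is the infimum of the $\omega>0$ such that $x(t)\to x^*$ for every solution of (3) and every problem (2) in dimension $n$ satisfying Assumptions 2 and 3.

Every modulus above $\omega_n$ guarantees convergence, and every positive modulus below it admits a counterexample. Adding an uncoupled coordinate shows that $\omega_n$ is nondecreasing in $n$.

## III. Main Results

We first write the error system. We then treat arbitrary gains, high gains, and the single-resource case in turn.

### A. Error System and Lossless Modes

Put

$$\alpha=\sqrt{k_1}/k_2,\qquad\beta=\sqrt{k_1}/k_3,\qquad\varepsilon=\alpha\beta,\qquad\delta=\varepsilon/\hat\lambda_2^2 .$$

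Replacing $(t,\mu,f)$ by $(\sqrt{k_1}\,t,\ \mu/\sqrt{k_1},\ f/\sqrt{k_1})$ gives

$$\omega_n(k_1,k_2,k_3)=\sqrt{k_1}\,\omega_n(1,1/\alpha,1/\beta).$$

All proofs therefore take $k_1=1$.

Define $\phi_i(z)=f_i(x_i^*+z)-f_i(x_i^*)-z^T\mu^*-\frac\omega2|z|^2$ if $x_i^*+z\in\Omega_i$, and $\phi_i(z)=+\infty$ otherwise. This function is closed and convex, and $\phi_i\ge\phi_i(0)=0$. Hence $\phi_i^*\ge0$ as well. Let $\phi(x)=\sum_i\phi_i(x_i)$.

Set $m=\bar\mu-\mu^*$, $w=P\mu$ and $y=P(\eta-x+d)$. Writing $x$ for $x-x^*$ from now on, (3) is equivalent to

$$\begin{aligned}&\dot x+u=1_N\otimes m+r,\qquad u\in\partial\phi(x),\qquad r=w-\omega x,\\&\dot m=-\bar x,\qquad\dot w=y-k_2Lw,\qquad\dot y=-k_3Ly-P\dot x,\end{aligned} \tag{4}$$

with $\bar w=\bar y=0$.

The last two equations give $w=-\mathcal W\dot x+w_0$. Here $w_0\in L^2(0,\infty)$ is determined by the initial state, and $\mathcal W$ is the stable causal filter with transfer matrix $\varepsilon W(s)$, where

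$$W(s)=R(J+\alpha sI)^{-1}(J+\beta sI)^{-1}R^T .$$

The $L^2$ gain of $\mathcal W$ is at most $\delta$.

Let $E=\frac12|x|^2+\frac N2|m|^2$. Multiplying the first equation of (4) by $x^T$ and by $\dot x^T$, and using Lemma 2, we get

$$\dot E+u^Tx=r^Tx,\qquad u^Tx\ge0, \tag{5}$$

$$|\dot x|^2+\tfrac{d}{dt}\big(\phi(x)-Nm^T\bar x\big)=N|\bar x|^2+r^T\dot x. \tag{6}$$

**Definition 2.** A *mode* of dimension $n$ is a pair $(\nu,z)$, with $\nu\in\mathbb R\setminus\{0\}$ and $z$ a unit vector in $\mathbb C^{Nn}$, such that

$$z_i=Q_ie\quad(i=1,\dots,N),\qquad\bar Qe=\nu^2e$$

for some $e\in\mathbb C^n$ and real orthogonal projections $Q_i$, where $\bar Q=\frac1N\sum_iQ_i$. The set of modes is $\mathcal M_n$. For $\alpha,\beta\ge0$, let

$$\Gamma(\nu)=-\tfrac{\mathrm j\nu}{2}\big(W(\mathrm j\nu)-W(\mathrm j\nu)^H\big),\qquad\gamma_n(\alpha,\beta)=\sup_{(\nu,z)\in\mathcal M_n}z^H\Gamma(\nu)z .$$

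Modes have $|\nu|\le1$, and $\|\Gamma(\nu)\|\le|\nu|/\hat\lambda_2^2$. Taking every $Q_i=I$ shows $\gamma_n\ge0$.

**Remark 1.** Suppose that $w=0$, the costs vanish, and agent $i$ is confined to the range of $Q_i$. A mode then describes an undamped oscillation $\operatorname{Re}(z\exp(\mathrm j\nu t))$. The quantity $\varepsilon z^H\Gamma(\nu)z$ measures the power that the actual network feeds into this oscillation.

### B. Arbitrary Gains

**Theorem 1.**

1. If $k_2k_3\hat\lambda_2^2>k_1$, then $\omega_n\le k_1^{3/2}/(k_2k_3\hat\lambda_2^2-k_1)$ for all $n$.
2. If $L=L^T$, then $\omega_n=0$ for all $n$ and all gains.
3. If $L\ne L^T$, then $\omega_n>0$ for all $n\ge4$ and all gains.

*Proof:* 1) Here $\delta<1$. Let $a$ and $b$ be the $L^2(0,T)$ norms of $x$ and $\dot x$, and let $c$ denote constants independent of $T$. The norm of $w$ is at most $\delta b+c$. Integrate (5) and (6), using $\phi\ge0$, $Nm^T\bar x\le E$ and $-\omega\int_0^Tx^T\dot x\le c$. This gives

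$$E(T)+\omega a^2\le c+(\delta b+c)a,\qquad b^2\le c+E(T)+a^2+(\delta b+c)b. \tag{7}$$

Adding the two inequalities yields $(a+b)\big((1-\delta)b-a-c\big)\le2c$. Treating $a+b\le1$ separately, we obtain, for every $\omega>0$,

$$(1-\delta)b\le a+c. \tag{8}$$

The first inequality in (7) now gives $\big(\omega-\frac\delta{1-\delta}\big)a^2\le c(1+a)$. If $\omega>\delta/(1-\delta)$, it follows that $x,\dot x\in L^2(0,\infty)$ and that $E$ is bounded. In particular, $x\to0$.

2) We adapt the Lyapunov function of [2, Theorem 3]. The variable $\zeta=y+Px+k_3Lw$ satisfies

$$\dot\zeta=-k_2k_3L^2w,\qquad\dot w=\zeta-Px-(k_2+k_3)Lw .$$

For symmetric $L$, the function $V=E+\frac12|w|^2+\frac\varepsilon2|L^\dagger\zeta|^2$ therefore obeys $\dot V\le-\omega|x|^2$. Thus $|x|^2$ is integrable and $x,m,w$ are bounded. By (4), the derivative of $|x|^2$ is bounded above. Hence $x\to0$.

3) It suffices to construct a periodic orbit for $n=4$. Identify $\mathbb R^4$ with $\mathbb C^2$, and put $M(\nu)=I+\varepsilon W(\mathrm j\nu)$.

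Since $\operatorname{tr}L^2=\sum_{i,l}L_{il}L_{li}>0$, some eigenvalue $\lambda$ of $J$ has $\operatorname{Re}\lambda^{-2}>0$. So the set of complex $\zeta\perp1_N$ with $\operatorname{Re}\zeta^HM(0)\zeta>0$ is nonempty and open. By Lemma 1, $\operatorname{Im}\zeta^HM(0)\zeta$ does not vanish identically on it. Conjugating if necessary, fix $\zeta\perp1_N$ for which both parts are positive.

Consider the equations

$$q_i^H\bar q+\mathrm j\kappa=\zeta_i^H(M(\nu)\zeta)_i+\nu^2q_i^H(M(\nu)q)_i,\qquad i=1,\dots,N, \tag{9}$$

for $\kappa\in\mathbb R$ and $q\in\mathbb C^N$ with $\bar q$ real. These are $2N$ real equations in $2N$ real unknowns. At $\nu=0$ their average is $\bar q^2+\mathrm j\kappa=\zeta^HM(0)\zeta/N$. This determines $\bar q>0$ and $\kappa>0$, and then (9) determines each $q_i$. The same averaging shows that the linearization is injective. By the implicit function theorem, (9) has a solution with $\kappa>0$ for some $\nu>0$.

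Set $z_i=\mathrm{col}(\nu q_i,\zeta_i)$ and $g_i=\mathrm{col}(\mathrm j\bar q,0)-\mathrm j\nu(M(\nu)z)_i$. Equation (9) says that $z_i^Hg_i=\nu\kappa>0$. Therefore

$$A_i=\frac{g_ig_i^H}{\nu\kappa}+I_2-\frac{z_iz_i^H}{|z_i|^2}$$

is Hermitian positive definite, and $A_iz_i=g_i$. Take the strongly convex costs $f_i(x_i)=\frac12x_i^HA_ix_i$, with $d=0$ and no local constraints. Then

$$(x,m,w)=\big(z,\ -\bar z/(\mathrm j\nu),\ -\mathrm j\nu\varepsilon W(\mathrm j\nu)z\big)\exp(\mathrm j\nu t),$$

together with $y=\dot w+k_2Lw$, is a nonconstant periodic solution of (4). $\square$

### C. High Gains

The first lemma extracts a nearly lossless signal from any failure of convergence.

**Lemma 3.** Let $k_1=1$, $\delta\le1/4$ and $0<\omega<\omega_n$. There is $\xi\in H^1(\mathbb R;\mathbb R^{Nn})$, vanishing for $t\le-1$, such that, with $v_i(t)=-\dot\xi_i(t)-\int_{-\infty}^t\bar\xi$,

$$\|\xi\|_2=1,\qquad\|\dot\xi\|_2^2\le N\|\bar\xi\|_2^2+C\varepsilon, \tag{10}$$

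$$\int_{\mathbb R}\big|v_i(t)^T\xi_i(t+\tau)\big|\,dt\le C\varepsilon\quad\text{for all }i\text{ and all }\tau\in\mathbb R, \tag{11}$$

$$\omega\le\varepsilon\int_{\mathbb R}\hat\xi^H\Gamma\hat\xi\,d\nu+\varepsilon^2. \tag{12}$$

*Proof:* Take a solution of (4) with $x\not\to0$. By (8), $x\notin L^2$. By Theorem 1, $\omega<2\delta$.

Follow this solution up to a time $T_0$. Afterwards, continue (4) with the same $\phi$ but with $\omega$ replaced by $2\delta$. By the proof of Theorem 1, the new trajectory has $x,\dot x\in L^2$, $x\to0$ and $E$ bounded. It satisfies (5) and (6) with $r=w-\omega(t)x$, where $\omega\le\omega(t)\le2\delta$.

Extend $x$ to $t<0$ as a fixed Lipschitz function that vanishes for $t\le-1$ and satisfies $\int_{-1}^0\bar x=-m(0)$. Then $m(t)=-\int_{-\infty}^t\bar x$ extends $m$. Let $a=\|x\|_2$ and $b=\|\dot x\|_2$, both on $\mathbb R$. As $T_0\to\infty$, we have $a\to\infty$. In this proof, $O(\cdot)$ refers to that limit, with the problem, the gains and the initial state fixed.

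On $t\ge0$ we still have $w=-\mathcal W\dot x+w_0$, with a new $w_0\in L^2$ independent of $T_0$. Hence $\|r\|_2\le\delta(b+2a)+O(1)$ on $(0,\infty)$. Integrating (6) gives

$$b^2\le N\|\bar x\|_2^2+\|r\|_2\,b+O(1).$$

As $N\|\bar x\|_2^2\le a^2$ and $\delta\le1/4$, for large $T_0$ this forces $b\le2a$, and thus $\|r\|_2\le5\delta a$. Consequently $\xi=x/a$ satisfies (10).

Integrating (5) gives $\omega a^2\le-\int_{\mathbb R}x^T\mathcal W\dot x+O(a)$. By Plancherel's theorem, (12) holds for large $T_0$. Equation (5) also gives, for large $T_0$,

$$E(T)+\int_0^Tu^Tx\le6\delta a^2\qquad\text{for all }T\ge0. \tag{13}$$

To prove (11), put $D_i=u_i^Tx_i=\phi_i(x_i)+\phi_i^*(u_i)$. Both summands are nonnegative, so for $t,t'\ge0$,

$$u_i(t)^Tx_i(t')\le\phi_i^*(u_i(t))+\phi_i(x_i(t'))\le D_i(t)+D_i(t').$$

Fix $\tau\ge0$, and consider the $2N$ functions $u_i(t)^Tx_i(t+\tau)$ and $u_i(t+\tau)^Tx_i(t)$ on $t\ge0$. By (13), their positive parts have total integral at most $24\delta a^2$. By (4), their sum is

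$$-\tfrac d{dt}\big[x(t)^Tx(t+\tau)+Nm(t)^Tm(t+\tau)\big]+r(t)^Tx(t+\tau)+r(t+\tau)^Tx(t).$$

The bracket has modulus at most $E(t)+E(t+\tau)$. So the integral of the sum over any $[0,T]$ is at least $-34\delta a^2$. The absolute values of the $2N$ functions therefore have total integral at most $82\delta a^2$.

On $t\ge0$ we have $av_i=m-\dot x_i=u_i-r_i$. Replacing $u_i$ by $av_i$ adds at most $5\delta a^2$ to each integral. Finally, pairs of times with one member in $[-1,0]$ contribute $O(a+b+\sup|m|)=O(a)$, uniformly in $\tau$. Dividing by $a^2$ proves (11) for large $T_0$. $\square$

The absolute value in (11) is what allows the next lemma to retain the dimension $n$.

**Lemma 4.** Consider a sequence of signals $\xi$ as in Lemma 3, satisfying (10) and (11) with $\varepsilon\to0$. Along it, let continuous Hermitian $N\times N$ matrix functions $A(\nu)$ satisfy $\|A(\nu)\|\le C(1+\nu^2)$ and converge locally uniformly to $A_0$, with $A_0(0)=0$. Then

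$$\limsup\int\hat\xi^HA\hat\xi\,d\nu\le\max\Big\{0,\ \sup_{(\nu,z)\in\mathcal M_n}z^HA_0(\nu)z\Big\}.$$

*Proof:* Pass to a subsequence realizing the upper limit. Fix a real even $g\in C_c^\infty(\mathbb R)$ with $\|g\|_2=1$. Put $\ell=\varepsilon^{-1/2}$, $g_\ell(t)=\ell^{-1/2}g(t/\ell)$, and

$$\psi_{t,\nu}(\sigma)=\frac{g_\ell(\sigma-t)\exp(-\mathrm j\nu\sigma)}{\sqrt{2\pi}},\qquad Z(t,\nu)=\int\xi\,\psi_{t,\nu}\,d\sigma,\qquad Y_i(t,\nu)=\int v_i\,\psi_{t,\nu}'\,d\sigma .$$

*Step 1: a limit measure.* Plancherel's theorem in $t$ gives $\int ZZ^Hdt=|\hat g_\ell|^2*(\hat\xi\hat\xi^H)$. Thus $|Z|^2dt\,d\nu$ is a probability measure. Its second moment in $\nu$ is $\|\dot\xi\|_2^2+\|\dot g_\ell\|_2^2$, which is bounded.

The images of these measures under $(t,\nu)\mapsto(\nu,Z/|Z|)$ are therefore tight. Along a subsequence they converge weakly to a probability measure $\rho$. Since $|\hat g_\ell|^2$ is an approximate identity,

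$$\int\hat\xi^HB(\nu)\hat\xi\,d\nu\to\int z^HB(\nu)z\,d\rho(\nu,z) \tag{14}$$

for every bounded, uniformly continuous $B$.

*Step 2: its support.* Fix $\Lambda>0$ and let $|\nu|\le\Lambda$. Integration by parts gives

$$Y_i=\bar Z+\int\xi_i\psi_{t,\nu}''\,d\sigma=\bar Z-\nu^2Z_i+X_i .$$

By Plancherel's theorem again, the norm of the remainder $X_i$ in $L^2(\mathbb R\times[-\Lambda,\Lambda])$ is at most $2\Lambda\|\dot g_\ell\|_2+\|\ddot g_\ell\|_2$, which tends to zero.

With $h=|\dot g_\ell|+\Lambda|g_\ell|$, both $|Z_i^HY_i|$ and $|Z_i^TY_i|$ are at most

$$\iint h(\sigma)\,|g_\ell(\sigma')|\,\big|v_i(t+\sigma)^T\xi_i(t+\sigma')\big|\,d\sigma\,d\sigma' .$$

By (11), the integral of this over $t$ is at most $C\varepsilon\|h\|_{L^1}\|g_\ell\|_{L^1}=O(\varepsilon\ell)$, which tends to zero uniformly for $|\nu|\le\Lambda$. Hence $Z_i^H(\nu^2Z_i-\bar Z)$ and $Z_i^T(\nu^2Z_i-\bar Z)$ tend to zero in $L^1(\mathbb R\times[-\Lambda,\Lambda])$. Both expressions are homogeneous of degree two in $Z$. So, $\rho$-almost everywhere,

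$$z_i^H(\nu^2z_i-\bar z)=z_i^T(\nu^2z_i-\bar z)=0\qquad\text{for all }i. \tag{15}$$

For $\nu\ne0$, put $e=\bar z/\nu^2$, and let $Q_i$ project onto the span of $\operatorname{Re}z_i$ and $\operatorname{Im}z_i$. Then (15) says $Q_i(z_i-e)=0$. Thus $z_i=Q_ie$ and $\bar Qe=\nu^2e$, so $(\nu,z)\in\mathcal M_n$.

*Step 3: high frequencies.* Summing the first identity in (15) gives $\nu^2=N|\bar z|^2\le1$, $\rho$-almost everywhere. By (14), $N\|\bar\xi\|_2^2$ and $\int\min(\nu^2,1)|\hat\xi|^2d\nu$ have the same limit. Then (10) implies $\int(\nu^2-1)_+|\hat\xi|^2d\nu\to0$, and hence

$$\int_{|\nu|\ge2}(1+\nu^2)|\hat\xi|^2d\nu\to0 .$$

Applying (14) to a cutoff of $A_0$, we obtain $\int\hat\xi^HA\hat\xi\,d\nu\to\int z^HA_0(\nu)z\,d\rho$. Step 2 and $A_0(0)=0$ finish the proof. $\square$

For the lower bound, a mode must be continued to an exact solution of (4). Call a mode *regular* if it has a representation $(Q,e)$ at which the map

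$$(Q_1',\dots,Q_N',e',s)\mapsto(s^2I+\bar Q')e'\in\mathbb C^n$$

has a surjective real derivative at $(Q,e,\mathrm j\nu)$. Here each $Q_i'$ ranges over the orthogonal projections of the same rank as $Q_i$.

**Lemma 5.** Every mode of dimension one is regular. The supremum defining $\gamma_n$ is unchanged if it is taken over the regular modes of dimension at most $n$.

*Proof:* Modes of lower dimension embed in $\mathcal M_n$, which gives one inequality.

For the other, take a mode and split $\mathbb R^n$ orthogonally into minimal subspaces invariant under all $Q_i$. Each nonzero component of $e$ gives, after normalization, a mode with the same $\nu$. The value $z^H\Gamma(\nu)z$ is a convex combination of the values of these modes. So we may assume that the $Q_i$ have no common invariant subspace other than $0$ and $\mathbb R^n$.

If $\nu^2$ is a multiple eigenvalue of $\bar Q$, an arbitrarily small change of $e$ within the eigenspace makes $e_1=\operatorname{Re}e$ and $e_2=\operatorname{Im}e$ linearly independent. We make this change, and show that the mode is now regular.

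Let $h=h_1+\mathrm jh_2$ be orthogonal to the range of the derivative in the real inner product. Varying $e'$ and $s$ gives $\bar Qh=\nu^2h$ and $h^He=0$. If $\nu^2$ is simple, then $h=0$. This covers dimension one.

Otherwise, put $B=\mathrm{Sym}(e_1h_1^T+e_2h_2^T)$. Varying $Q_i$ in the direction $[\Theta,Q_i]$, with $\Theta$ real and skew, gives

$$0=\operatorname{tr}([\Theta,Q_i]B)=\operatorname{tr}(\Theta[Q_i,B]).$$

Since $[Q_i,B]$ is skew, $B$ commutes with every $Q_i$. Its eigenspaces are then invariant, so $B$ is scalar. Also $\operatorname{tr}B=\operatorname{Re}h^He=0$, so $B=0$.

Thus $e_1h_1^T+e_2h_2^T$ is skew, with range in the span of $e_1,e_2$. It equals $c(e_1e_2^T-e_2e_1^T)$ for some real $c$, which means $h=-\mathrm jce$. Now $h^He=0$ forces $h=0$. $\square$

**Lemma 6.** Let $k_1=1$, and fix a regular mode $(\nu,z)$ of dimension at most $n$. As $(\alpha,\beta)\to(\alpha_0,\beta_0)\in[0,\infty)^2$ with $\alpha_0\beta_0=0$,

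$$\omega_n\ge\varepsilon z^H\Gamma(\nu)z-O(\varepsilon^2).$$

*Proof:* By monotonicity, we may assume that the mode has dimension $n$. Write $Q'=\operatorname{diag}(Q_i')$, and consider

$$s^2e'+\bar z'=0,\qquad\text{where}\quad z'=\big((1+\omega/s)I+\varepsilon Q'W(s)\big)^{-1}Q'(1_N\otimes e'). \tag{16}$$

Temporarily regard $\omega,\varepsilon,\alpha,\beta$ as independent parameters near $(0,0,\alpha_0,\beta_0)$. At $\omega=\varepsilon=0$, equation (16) is $(s^2I+\bar Q')e'=0$, whatever $\alpha$ and $\beta$ are.

Restrict $(Q',e',s)$ to a $2n$-dimensional submanifold through $(Q,e,\mathrm j\nu)$ on which the derivative is invertible. The implicit function theorem gives a smooth solution of (16), equal to $(Q,e,\mathrm j\nu)$ when $\omega=\varepsilon=0$. For $0\le\omega\le2\delta$, it follows that $s=\mathrm j\nu+O(\varepsilon)$ and $z'=z+O(\varepsilon)$. The definition of $z'$ also gives $Q'z'=z'$.

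Restore $\varepsilon=\alpha\beta$. Take $f_i=\frac\omega2|x_i|^2$, $\Omega_i=\operatorname{ran}Q_i'$ and $d=0$. By (16), the real and imaginary parts of

$$(x,m,w)=\big(z',\ se',\ -\varepsilon sW(s)z'\big)\exp(st)$$

solve (4), with $u=(I-Q')(1_N\otimes m+w)$ and $y=\dot w+k_2Lw$. Multiplying the equation for $x$ by $z'^H$ gives

$$(s+\omega)|z'|^2+N|\bar z'|^2/s+\varepsilon s\,z'^HW(s)z'=0 .$$

Its real part is

$$\Big(|z'|^2+\frac{N|\bar z'|^2}{|s|^2}\Big)\operatorname{Re}s=-\omega+\varepsilon z^H\Gamma(\nu)z+O(\varepsilon^2). \tag{17}$$

Whenever $\omega>0$ and the right side is positive, some real solution has unbounded $x$, so $\omega_n\ge\omega$. Since $\varepsilon z^H\Gamma(\nu)z\le\delta$, the range $\omega\le2\delta$ suffices. $\square$

**Theorem 2.** Fix $L$ and $n$. If $(\alpha,\beta)\to(\alpha_0,\beta_0)\in[0,\infty)^2$ with $\alpha_0\beta_0=0$, then

$$\frac{k_2k_3}{k_1^{3/2}}\ \omega_n\longrightarrow\gamma_n(\alpha_0,\beta_0).$$

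*Proof:* Along any such sequence, $\varepsilon\to0$ and $\Gamma$ converges locally uniformly. Whenever $\omega_n>0$, apply Lemma 3 with $\omega=(1-\varepsilon)\omega_n$. Lemma 4 with $A=\Gamma$ then gives $\limsup\omega_n/\varepsilon\le\gamma_n(\alpha_0,\beta_0)$. Lemmas 5 and 6 give the matching lower limit. $\square$

Theorem 2 includes the regime suggested by (1), where only $k_2$ is large. When both consensus gains are large, $\Gamma(\nu)\to-\mathrm j\nu K$. Since the sign of $\nu$ in a mode is free, the limit is

$$c_n:=\gamma_n(0,0)=\sup_{(\nu,z)\in\mathcal M_n}|\nu|\,|z^HKz| .$$

**Theorem 3.** We have $c_n>0$ if and only if $n\ge2$ and $L\ne L^T$. Moreover,

$$c_2\le\frac{\|K\|}{2\sqrt2},\qquad c_n\le\frac{2\|K\|}{3\sqrt3}\quad\text{for all }n .$$

If $L$ is circulant, the first bound is an equality, and so is the second for $n\ge4$.

*Proof:* If $e$ is a complex multiple of a real vector, then $z^HKz=0$. Hence $c_1=0$. If $L=L^T$, then $K=0$ and $c_n=0$.

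*Upper bounds.* Rescale $e$ to unit length, and write $Q_ie=p_ie+\zeta_i$ with $p_i=e^HQ_ie\in[0,1]$. Then $\zeta_i\perp e$, $|\zeta_i|^2=p_i(1-p_i)$ and $\bar p=\nu^2$. Since $\sum_i|Q_ie|^2=N\bar p$ and $p^TKp=0$, the value of the mode is

$$|\nu|\,|z^HKz|=\frac{|\zeta^HK\zeta|}{N\sqrt{\bar p}}. \tag{18}$$

By concavity, $|\zeta|^2\le N\bar p(1-\bar p)$. So (18) is at most $\|K\|\sqrt{\bar p}\,(1-\bar p)\le2\|K\|/(3\sqrt3)$.

For $n=2$, a nonzero value requires a double eigenvalue, so $\bar Q=\nu^2I_2$. The numerator of (18) is $|e^HBe|$ for the real skew matrix $B=\sum_{i,l}K_{il}Q_iQ_l$. It is largest at $e=(1,\mathrm j)^T/\sqrt2$. For this vector, $p_i\in\{0,\frac12,1\}$, so $|\zeta|^2\le N\min(\bar p/2,1/4)$. This gives the bound on $c_2$.

*Positivity.* Keep this $e$, and let $e'=(1,-\mathrm j)^T/\sqrt2$. The projection onto the line at angle $\theta_i$ satisfies

$$Q_ie=\tfrac12e+\tfrac12\exp(2\mathrm j\theta_i)\,e'. \tag{19}$$

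If $K\ne0$, some triple of distinct agents has $K_{il}+K_{lh}+K_{hi}\ne0$. Otherwise, summing over $h$ and using $K1_N=0$ would give $K=0$. Assign these three agents the lines at angles $0,\pi/3,2\pi/3$, and let all other projections be zero. Then $\bar Qe=\frac3{2N}e$ and

$$|\zeta^HK\zeta|=\tfrac{\sqrt3}4\,|K_{il}+K_{lh}+K_{hi}|>0 .$$

Together with Lemma 1, this proves the first assertion.

*Circulant digraphs.* Assume $K\ne0$. There is a Fourier vector $\chi$ with $|\chi_i|=1$, $\bar\chi=0$ and $|\chi^HK\chi|=N\|K\|$. Choosing $\exp(2\mathrm j\theta_i)=\chi_i$ in (19) attains the bound on $c_2$.

For $n=4$, take $e=(1,\mathrm j,0,0)^T/\sqrt2$ and $e''=(0,0,1,\mathrm j)^T/\sqrt2$, and put $z_i=\frac13e+\frac{\sqrt2}3\chi_ie''$. Then (15) holds with $\nu^2=1/3$, so $z$ gives a mode after normalization. By (18), its value is $2\|K\|/(3\sqrt3)$. $\square$

### D. One Resource

To find the next term when $n=1$, we need a quantitative version of $c_1=0$. The following lemma bounds the signed area enclosed by the planar curve $(\xi_i,\xi_l)$, by exhausting it with inscribed triangles.

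**Lemma 7.** Let $n=1$ and $\varepsilon\le1/2$, and let $\xi$ be as in Lemma 3. Then, for all $i,l$,

$$\Big|\int\xi_i\dot\xi_l\,dt\Big|\le C\varepsilon\log(1/\varepsilon).$$

*Proof:* For $p,q,e\in\mathbb R^2$, we first show that

$$|\det(p,q)|\le3\big(|p|\,|e-p|+|q|\,|e-q|\big). \tag{20}$$

Write $p=p_0+p'$, where $p_0$ is the point of $\{0,e\}$ nearest to $p$. The distance from $p$ to the other point is at least $\max(|e|/2,|p'|)$. Hence $|p'||e|\le2|p||e-p|$ and $|p'|^2\le|p||e-p|$. Decompose $q$ in the same way. Since $\det(p_0,q_0)=0$, we have $|\det(p,q)|\le|e||p'|+|e||q'|+|p'||q'|$, and (20) follows.

Fix $\tau>0$. Let $p(t)$, $q(t)$ and $e(t)$ list the increments over $[t,t+\tau]$ and $[t+\tau,t+2\tau]$ of the functions $\xi_i$, $\xi_l$ and $-\int_{-\infty}^{\,\cdot}\bar\xi$, respectively. The entries of $e-p$ are the integrals of $v_i$ over these two intervals. Therefore

$$|p|\,|e-p|\le2\sum_{h=0}^2|\xi_i(t+h\tau)|\int_0^{2\tau}|v_i(t+\sigma)|\,d\sigma .$$

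Because the signals are scalar, (11) bounds the integral of this over $t$ by $C\varepsilon\tau$. The same holds for $q$.

Define

$$G(\tau)=\int\big[\xi_i(t)\xi_l(t+\tau)-\xi_i(t+\tau)\xi_l(t)\big]dt .$$

Expanding the determinant gives $\int\det(p,q)\,dt=2G(\tau)-G(2\tau)$. Thus (20) implies

$$\Big|\frac{G(\tau)}\tau-\frac{G(2\tau)}{2\tau}\Big|\le C\varepsilon\qquad\text{for all }\tau>0. \tag{21}$$

By (10), $G$ is $C^2$, with $|G|\le2$ and $|G''|\le C$. Also $G(0)=0$ and $G'(0)=2\int\xi_i\dot\xi_l$. So $|G'(0)-G(\varepsilon)/\varepsilon|\le C\varepsilon$, while $|G(\tau)/\tau|\le2\varepsilon$ for $\tau\ge1/\varepsilon$. Summing (21) over $\lceil2\log_2(1/\varepsilon)\rceil$ doublings, starting at $\tau=\varepsilon$, proves the lemma. $\square$

**Theorem 4.** Let $1_S$ be the indicator vector of $S$, and put

$$c_{\rm cut}=\frac1N\max_{S\subseteq\{1,\dots,N\}}\big(-1_S^T(L^\dagger)^31_S\big).$$

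As $\alpha,\beta\to0$,

$$\frac{(k_2k_3)^2}{k_1^2(k_2+k_3)}\ \omega_1\longrightarrow c_{\rm cut}.$$

This constant agrees with the cut formula in Section I, because $(L^\dagger)^31_N=0$.

*Proof:* With $k_1=1$, the claim is $\omega_1/(\varepsilon(\alpha+\beta))\to c_{\rm cut}$. The resolvent identity gives

$$W(s)-W(0)=-sR\big[\alpha J^{-1}(J+\alpha sI)^{-1}+\beta J^{-2}\big](J+\beta sI)^{-1}R^T .$$

Hence $\Gamma(\nu)=-\mathrm j\nu K+(\alpha+\beta)A(\nu)$, where $\|A(\nu)\|\le\nu^2/\hat\lambda_2^3$ and, locally uniformly,

$$A(\nu)\to A_0(\nu)=-\nu^2\,\mathrm{Sym}\big((L^\dagger)^3\big).$$

Up to a phase, the modes of dimension one are $z=1_S/\sqrt{|S|}$ with $\nu^2=|S|/N$ and $S\neq\emptyset$. For these, $z^HKz=0$ and $z^HA_0(\nu)z=-1_S^T(L^\dagger)^31_S/N$. Since $\sqrt\varepsilon\le(\alpha+\beta)/2$, we also have $\varepsilon\log(1/\varepsilon)=o(\alpha+\beta)$. Lemmas 5 and 6 now give the lower limit.

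For the upper limit, whenever $\omega_1>0$ apply Lemma 3 with $\omega=(1-\varepsilon)\omega_1$. Then (12) becomes

$$\frac\omega\varepsilon\le-\int\xi^TK\dot\xi\,dt+(\alpha+\beta)\int\hat\xi^HA\hat\xi\,d\nu+\varepsilon .$$

The first term is $o(\alpha+\beta)$ by Lemma 7, and so is the last. By Lemma 4, the middle term is at most $(\alpha+\beta)(c_{\rm cut}+o(1))$. $\square$

**Remark 2.** The lower bounds do not depend on constraint sets having empty interior. If a regular mode has positive limiting value, then (17) and continuity give an $\omega=\varepsilon z^H\Gamma(\nu)z+O(\varepsilon^2)$ with $\operatorname{Re}s=0$. Small multiples of the resulting periodic orbit also solve (3) for the costs $\frac\omega2|x_i|^2+|(I-Q_i')x_i|$, with any constraint sets that contain the origin in their interior. For $n=1$, these costs have the form used in [1, Example 1].

**Remark 3.** If $L\ne L^T$, then $\omega_1/\omega_2\to0$ as $\alpha,\beta\to0$. Any sufficient condition that is valid for every $n$ is therefore conservative by an unbounded factor for a single resource. Problems with box constraints and coordinatewise separable costs decouple into scalar problems, so Theorem 4 governs them for every $n$.

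## IV. Examples

Both examples are computed in closed form.

**Example 1.** Consider the directed ring with $N\ge3$ agents and unit weights. The nonzero eigenvalues of $L^\dagger$ are $\frac12\big(1+\mathrm j\cot(\pi h/N)\big)$ for $h=1,\dots,N-1$. With $\Delta=L+L^T$, it follows that

$$\|K\|=\tfrac12\cot\tfrac\pi N,\qquad-\mathrm{Sym}\big((L^\dagger)^3\big)=\tfrac32\Delta^\dagger-\tfrac12P .$$

The entries of $\Delta^\dagger$ are

$$\Delta^\dagger_{il}=\frac{N^2-1}{12N}-\frac{|i-l|(N-|i-l|)}{2N}.$$

For fixed $|S|$, the quantity $1_S^T\Delta^\dagger1_S$ is thus a convex function of the cyclic gaps between consecutive members of $S$. These gaps are at least one and sum to $N$. The maximum is attained at a vertex of this simplex, that is, when $S$ is an arc.

For an arc, with $q=|S|(N-|S|)$, summation gives $1_S^T\Delta^\dagger1_S=q(q+2)/(12N)$ and $1_S^TP1_S=q/N$. Consequently, with $q=\lfloor N^2/4\rfloor$,

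$$c_{\rm cut}=\frac{q(q-2)}{8N^2},\qquad c_2=\frac{\cot(\pi/N)}{4\sqrt2},\qquad c_n=\frac{\cot(\pi/N)}{3\sqrt3}\quad(n\ge4).$$

**Example 2.** Take the six-generator ring of [1] with unit weights, so that $\hat\lambda_2=1/2$ and $\|L\|=2$. For the gains $(9,326,5)$ used there, (1) requires $\omega>8/9$. Theorem 1 requires only $\omega>54/797\approx0.068$. In general neither condition contains the other, since (1) permits arbitrarily small $k_3$.

For $k_1=1$ and $k_2=k_3=k\to\infty$, the sharp thresholds are as follows.

| Resources | Critical modulus | Extremal mode |
|---|---|---|
| $n=1$ | $\sim\frac7{16}k^{-3}$ | three consecutive agents move and the others are held fixed |
| $n=2$ | $\sim\frac{\sqrt6}8k^{-2}$ | agent $i$ moves on the line at angle $i\pi/6$ |
| $n\ge4$ | $\sim\frac13k^{-2}$ | each agent moves on its own plane in $\mathbb R^4$ |

For instance, let $\omega=k^{-5/2}$ with $k$ large. The algorithm then solves every single-resource problem with this modulus. Yet it diverges on a two-resource problem with costs $\frac\omega2|x_i|^2$ and one linear constraint per agent.

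## V. Conclusion

The strong convexity that the algorithm of [1] needs on a digraph depends on the number of coupled resources. At high gain, the worst case over all nonsmooth costs and convex constraints is attained, to leading order, by quadratic costs on subspaces. The threshold is governed by the skew part of $(L^\dagger)^2$ for several resources, and by the cuts of $(L^\dagger)^3$ for one.

Three questions remain open. The constant $c_3$ is characterized by a finite-dimensional supremum, but we have not evaluated it on rings. When $c_{\rm cut}=0$ and $L\ne L^T$, Theorem 4 does not decide whether $\omega_1$ vanishes for large gains. Finally, for nonsymmetric $L$ we do not know the exact value of $\omega_n$ at finite gains.
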